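# Attainable decay rates and stabilizing periods of periodically time-varying memory static output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the best decay rate of a periodically time-varying memory static output feedback controller (PTVMSOFC) can depend on its period. For a discrete-time LTI plant, let $r_N$ be the infimal closed-loop spectral radius per step with period $N$. Every minimal plant satisfies $r_{kN}\le r_N$, and $r_N=0$ for all large $N$. We prove that there are no other restrictions: each nonnegative sequence with these properties is realized exactly by a minimal single-input plant, whose order and number of outputs depend on the sequence. For stabilization alone, one output is enough. If a set of periods is closed under taking multiples and has a largest missing element $D$, then for every $n\ge 6D^2+21$ it is the set of stabilizing periods of an open set of single-input single-output plants of order $n$. With $D+1$ outputs and no openness requirement, order $2D+1$ suffices, which is optimal up to a constant factor. Finally, an explicit example is given.

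## 1. Introduction

Static output feedback (SOF) is the simplest way to control a plant whose state is only partly measured. However, many controllable and observable plants admit no stabilizing SOF gain, and deciding whether one exists is NP-hard (Ahmadi, Chaudhry, Narang, & Tang, 2026; Löfberg, 2026). A classical remedy is to let the controller vary with time. The approaches include:

- Multirate sampling of the output, which reproduces a state feedback (Hagiwara & Araki, 1988);
- Pole assignment by memoryless periodic gains (Aeyels & Willems, 1992) and state nullification by memoryless time-varying gains (Artstein & Weiss, 2005);
- Oscillating parameters and gains analyzed by averaging (Meerkov, 1980; Moreau & Aeyels, 2004);
- Periodic dynamic controllers, which avoid limitations caused by plant zeros (Khargonekar, Poolla, & Tannenbaum, 1985);
- Periodically time-varying memory controllers, for state feedback (Ebihara, Peaucelle, & Arzelier, 2011) and for output feedback (Lee, Joo, & Tak, 2015).

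This paper is motivated by the last of these works. Lee et al. (2015) introduced the periodically time-varying memory SOF controller (PTVMSOFC), which feeds back the outputs collected since the start of the current period. They characterized stabilizability with period $N$ by a bilinear matrix inequality (BMI), and derived design conditions from a pre-designed state feedback. They also argued heuristically that these conditions become more likely to be feasible as $N$ grows, and their experiments with $N=1,2,3$ show this trend. It is therefore natural to ask what a longer period is guaranteed to deliver.

Two guarantees are elementary. A controller can be repeated, so a multiple of $N$ is never worse than $N$. Also, a long enough period allows the state of a minimal plant to be reconstructed and then driven to zero. The works listed above provide sufficient periods, or conditions for one given period. To our knowledge, the possible relations between different periods have not been determined.

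We show that, over plants of arbitrary order, the two elementary guarantees cannot be improved. First, every sequence of optimal decay rates that is consistent with them is realized exactly by a plant with one input and sufficiently many outputs (Theorem 1). Next, every set of stabilizing periods that is consistent with them occurs on an open set of single-input single-output (SISO) plants (Theorem 2). For instance, a SISO plant and all its small perturbations can be stabilizable with every period except $1$, $5$ and $101$. The lower bounds hold for all gains, so no design algorithm can remove these gaps. Finally, we reduce the plant order by adding outputs (Theorem 3), and show that Butterworth plants give explicit examples.

Several ingredients are borrowed. The lifting formulas are standard (Bittanti & Colaneri, 2009). Obstructions from blocking zeros go back to Youla, Bongiorno, and Lu (1974), and their removal by periodic control to Khargonekar et al. (1985). Multiple roots are known to be optimal in affinely constrained root problems (Blondel, Gürbüzbalaban, Megretski, & Overton, 2012). Our treatment of unbounded gains adapts the notion of nondegeneracy of Brockett and Byrnes (1981) and Byrnes and Anderson (1984).

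## 2. Preliminaries

### 2.1. Notation

We write $\mathbb N_+$: positive integers; $\rho(A)$: spectral radius; $A^*$: conjugate transpose; $\otimes$: Kronecker product; $P\succ0$: positive definite matrix; $\mathbb U_N$: group of $N$-th roots of unity; $\omega:=e^{2\pi\mathrm i/N}$, where $N$ is the period under discussion; $\sigma$: forward shift, $(\sigma\xi)(k)=\xi(k+1)$; $\mathbb P(\mathcal W)$: projective space of a complex vector space $\mathcal W$.

### 2.2. Problem formulation

Let $\Sigma=(A,B,C)$ denote the real plant
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\tag{1}$$
with $n$ states, $m$ inputs and $p$ outputs. Put $a(z):=\det(zI-A)$ and $G(z):=C(zI-A)^{-1}B$. Up to the indexing of the gains, the $N$-PTVMSOFC of Lee et al. (2015) is
$$u(tN+i)=\sum_{j=0}^{i}F_{ij}\,y(tN+j),\qquad 0\le i<N,\quad t\ge0.\tag{2}$$
Its gain $\mathcal F=[F_{ij}]\in\mathbb R^{Nm\times Np}$ is block lower triangular. The controller is *memoryless* if $\mathcal F$ is block diagonal.

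The closed loop satisfies $x((t+1)N)=\Phi(\mathcal F)x(tN)$ for a matrix $\Phi(\mathcal F)$. It is *deadbeat* if this matrix is nilpotent. Define the optimal decay rate and the set of stabilizing periods by
$$r_N(\Sigma):=\inf_{\mathcal F}\rho(\Phi(\mathcal F))^{1/N},\qquad \mathcal N(\Sigma):=\{N\in\mathbb N_+: r_N(\Sigma)<1\}.$$
The problem is to find all sequences $(r_N(\Sigma))_{N\ge1}$ and all sets $\mathcal N(\Sigma)$.

For a real monic polynomial $a$ of degree $n$ and a column $b$ of real polynomials of degree less than $n$, let $\Sigma[a,b]$ be the single-input plant
$$a(\sigma)\xi=u,\qquad y=b(\sigma)\xi,$$
with state $(\xi(k),\dots,\xi(k+n-1))$. Its characteristic polynomial is $a$ and its transfer function is $b/a$. It is minimal if $a$ and the entries of $b$ have no common zero.

## 3. Main result

### 3.1. LTI system representation

Let $R:=[A^{N-1}B\ \cdots\ B]$, and let $O$ have block rows $C,CA,\dots,CA^{N-1}$. Let $T$ have blocks $T_{ij}=CA^{i-j-1}B$ for $i>j$ and zero blocks elsewhere. The inputs and outputs stacked over one period satisfy $Y=Ox(0)+TU$ and $U=\mathcal FY$. Hence
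$$\Phi(\mathcal F)=A^N+R(I-\mathcal FT)^{-1}\mathcal FO.\tag{3}$$
Define
$$\chi_{\mathcal F}(w):=\det(wI-\Phi(\mathcal F)),\qquad G_N(w):=T+O(wI-A^N)^{-1}R.$$
In particular, $\chi_0(w)=\det(wI-A^N)$. Let $V(z)$ be the $N\times N$ matrix with entries $(\omega^jz)^i$, $0\le i,j<N$.

**Lemma 1.** *The following identities of rational functions hold:*
$$\chi_{\mathcal F}(w)=\chi_0(w)\det(I-\mathcal FG_N(w)),\tag{4}$$
$$G_N(z^N)=(V(z)\otimes I_p)\,\operatorname{diag}_j\big(G(\omega^jz)\big)\,(V(z)\otimes I_m)^{-1},\tag{5}$$
$$\chi_0(z^N)=(-1)^{n(N-1)}\prod_{j=0}^{N-1}a(\omega^jz).\tag{6}$$

**Proof.** Identity (4) follows from (3), the identity $\det(I-XY)=\det(I-YX)$, and $\det(I-\mathcal FT)=1$.

The trajectory $u(k)=z^ku_0$, $x(k)=z^k(zI-A)^{-1}Bu_0$ satisfies $x(N)=z^Nx(0)$. Thus $G_N(z^N)(\mathbf v\otimes I_m)=\mathbf v\otimes G(z)$ for $\mathbf v=(1,z,\dots,z^{N-1})^T$. Replacing $z$ by each $\omega^jz$ gives (5).

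Finally, (6) follows from $\prod_j(\omega^jz-\lambda)=(-1)^{N-1}(z^N-\lambda^N)$. ∎

The next lemma collects the elementary guarantees. Let $r_\infty$ be the largest modulus of an uncontrollable or unobservable eigenvalue of $\Sigma$, with $r_\infty=0$ if $\Sigma$ is minimal.

**Lemma 2.** *For every plant (1):*

a) *$r_{kN}\le r_N$ for all $k,N\in\mathbb N_+$.*

b) *$r_N\ge r_\infty$, with equality for $N\ge2n-1$. For such $N$, a minimal plant admits a gain with $\Phi(\mathcal F)=0$.*

c) *If $\Sigma$ is minimal, $N\ge n$, and $A^N$ has distinct eigenvalues, then $r_N=0$.*

**Proof.** a) Use the gain $I_k\otimes\mathcal F$.

b) By (4), (5) and the Kalman decomposition, $\chi_{\mathcal F}$ is the corresponding polynomial of the minimal part, multiplied by $w-\lambda^N$ for each remaining eigenvalue $\lambda$. It therefore suffices to treat a minimal plant. Apply zero input at times $0,\dots,n-2$. Then $y(0),\dots,y(n-1)$ determine $x(0)$ linearly. The inputs at times $n-1,\dots,2n-2$ can be chosen linearly in $x(0)$ so that $x(2n-1)=0$. Apply zero input for the rest of the period.

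c) Apply zero input before time $N-1$. Then any $u(N-1)=Kx(0)$ can be implemented, which gives $\Phi=A^N+BK$. The matrices $A^N$ and $A$ have the same left eigenvectors, so $(A^N,B)$ is controllable and $\Phi$ can be made nilpotent. ∎

### 3.2. Realization of decay rates

We first give a lower bound that involves the transfer function at only $N$ points. This is what allows different periods to be treated separately.

**Lemma 3.** *Let $\tau>0$ satisfy $\chi_0(\tau^N)\ne0$ and $\chi_0'(\tau^N)=0$. Suppose that there is a constant matrix $G_\circ$ with $G(\tau\theta)=G_\circ$ and $G'(\tau\theta)=0$ for all $\theta\in\mathbb U_N$. Then $r_N\ge\tau$.*

**Proof.** By (5), $G_N(z^N)=I_N\otimes G_\circ+O((z-\tau)^2)$, so $G_N'(\tau^N)=0$. By (4), $\chi_{\mathcal F}'(\tau^N)=0$ for every $\mathcal F$. The Gauss–Lucas theorem places $\tau^N$ in the convex hull of the zeros of $\chi_{\mathcal F}$. Hence $\rho(\Phi(\mathcal F))\ge\tau^N$. ∎

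The next two lemmas construct the controllers that attain this bound.

**Lemma 4.**

a) *Let $\psi$ be a rational function with $\psi(\theta z)\not\equiv\psi(z)$ for every root of unity $\theta\ne1$. For all but countably many $t\in\mathbb R$, the finite solutions of $\psi(z)=t$ are simple and nonzero, and have distinct $N$-th powers for every $N$.*

b) *Let $a=z^h\prod_i(z-\lambda_i)$ be real, where the numbers $\lambda_i^N$ are distinct and nonzero. Define $\alpha_i$ by the partial fraction expansion*
$$\prod_i(1-\lambda_i^Nx)^{-1}=\sum_i\alpha_i(1-\lambda_i^Nx)^{-1}.\tag{7}$$
*Suppose that $b$ is a real polynomial such that $b/a=\sum_{j\ge1}H_jz^{-j}$ satisfies*
$$H_{jN}=\sum_i\alpha_i\lambda_i^{jN}\quad\text{for all }j\ge1.\tag{8}$$
*Then $\Sigma[a,b]$ is made deadbeat by $u(k)=-y(k)$ for $N\mid k$ and $u(k)=0$ otherwise.*

**Proof.** a) A solution that violates the conclusion is a zero of one of the nonzero rational functions $z$, $\psi'(z)$, $\psi(\theta z)-\psi(z)$. There are countably many such zeros, and each determines at most one $t$.

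b) The upper left entry of $G_N(w)$ is $\sum_{j\ge1}H_{jN}w^{-j}$. By (4), (7) and (8),
$$\chi_{\mathcal F}(w)=w^h\prod_i(w-\lambda_i^N)\cdot\prod_i(1-\lambda_i^N/w)^{-1}=w^{\deg a}.\qquad∎$$

**Lemma 5.** *Let $Q$ be a real monic polynomial of degree $q$ with $Q(0)\ne0$, whose zero set contains no set of the form $\lambda\mathbb U_N$. Let $e$ be a real polynomial coprime to $Q$, and let $\nu\ge3q+1$. Then there is an $N$-periodic sequence of real monic polynomials $d_k$ of degree $\nu$, with $d_k\equiv e\pmod Q$, such that every solution of*
$$(d_k(\sigma)\zeta)(k)=0,\qquad k\ge0,\tag{9}$$
*is eventually zero.*

**Proof.** For $q=0$, take $d_k=z^\nu$. Otherwise, put $h:=\nu-q-1\ge2q$. Let $e_1$ be the polynomial of degree less than $q$ with $z^he_1\equiv e\pmod Q$, and set
$$c:=(z-t)Q+e_1,\qquad a:=z^hc.$$
Then $a$ is monic of degree $\nu$ and $a\equiv e\pmod Q$. Since $c$ is coprime to $Q$, its zeros $\lambda_i$ are the solutions of $\psi(z)=t$, where $\psi=z+e_1/Q$. As $\psi(z)/z\to1$ at infinity, Lemma 4a) applies. Fix $t$ so that the $\lambda_i^N$ are distinct and nonzero.

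With $\alpha_i$ from (7) and real parameters $\gamma_j$, define
$$H(z):=\sum_i\frac{\alpha_i\lambda_i}{z-\lambda_i}+\sum_{1\le j\le h,\ N\nmid j}\gamma_jz^{-j}.$$
Conjugate zeros have conjugate coefficients $\alpha_i$, so $b:=aH$ is a real polynomial of degree less than $\nu$. Condition (8) holds for all values of the $\gamma_j$. Take $d_k=a+b$ for $N\mid k$ and $d_k=a$ otherwise. By Lemma 4b), every solution of (9) is eventually zero.

It remains to choose the $\gamma_j$ so that $Q\mid b$. Since $a$ is invertible modulo $Q$, it suffices to show that the elements $z^{-j}$ with $1\le j\le h$ and $N\nmid j$ span $\mathbb R[z]/(Q)$. Let $\Lambda$ be a linear functional that annihilates them. The sequence $s_j:=\Lambda(z^{-j})$, $j\in\mathbb Z$, satisfies the recurrence of order $q$ defined by $Q$. Therefore
$$s_j=\sum_{Q(\lambda)=0}P_\lambda(j)\lambda^{-j}$$
for some polynomials $P_\lambda$.

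The sequence $(1-\omega^{-j})s_j$ satisfies a recurrence of order $2q$ with nonzero characteristic roots. It vanishes for $1\le j\le h$, and hence for all $j$. By uniqueness of the representation as an exponential polynomial, the set $\{\lambda:P_\lambda\ne0\}$ is invariant under multiplication by $\omega$. The hypothesis on $Q$ forces it to be empty. Thus $\Lambda=0$. ∎

**Theorem 1.** *For a sequence $(\tau_N)_{N\ge1}$ of nonnegative numbers, the following are equivalent:*

a) *There is a minimal plant with $r_N=\tau_N$ for all $N$.*

b) *$\tau_{kN}\le\tau_N$ for all $k,N$, and there is $D\ge1$ such that $\tau_N=0$ for $N>D$.*

*If b) holds, the plant can be chosen with $m=1$ and $p\le n\le3D(D+1)+1$, and so that each $r_N$ is attained by a memoryless controller.*

**Proof.** (Necessity) This follows from Lemma 2a) and b).

(Sufficiency) The zero sequence is realized by $(A,B,C)=(0,1,1)$. Otherwise, for each positive value $\tau$ of the sequence, define
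$$\Omega_\tau:=\bigcup_{M:\ \tau_M=\tau}\mathbb U_M,\qquad Z_\tau(z):=\prod_{\theta\in\Omega_\tau}(z-\tau\theta)^2.$$
These polynomials are real and pairwise coprime. Their product $Z$ has degree $\ell\le2(1+\dots+D)=D(D+1)$.

Put $n:=3\ell+1$. Let $\mathcal U$ be the space of real polynomials of degree at most $n$ that are congruent to a constant modulo each $Z_\tau$, where the constant may depend on $\tau$. Let
$$a:=1+z^{n-\ell}Z\in\mathcal U.$$
Let the entries of $b$ form a basis of $\{c\in\mathcal U:\deg c<n\}$, with $b_1=1$. The plant $\Sigma[a,b]$ is minimal. We now fix $N$ and compute $r_N$.

*Lower bound.* Suppose that $\tau:=\tau_N>0$. Then $\mathbb U_N\subseteq\Omega_\tau$. On $\tau\mathbb U_N$, we have $a=1$, $a'=0$ and $b'=0$, and $b$ takes a single value. By (6), $\chi_0(z^N)=\pm1+O((z-\tau)^2)$. Lemma 3 gives $r_N\ge\tau_N$.

*Upper bound.* Write $Z=Z_-Z_+$, where $Z_-$ collects the factors with $\tau\le\tau_N$ and $Z_+$ those with $\tau>\tau_N$. We claim that the zero set of $Z_+$ contains no set $\lambda\mathbb U_N$.

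Otherwise, $\theta\mathbb U_N\subseteq\Omega_\tau$ for some root of unity $\theta$ and some $\tau>\tau_N$. This coset contains an element whose order is divisible by $N$. To see this, factor $\theta$ into components of prime power order, and consider each prime power $q$ in the factorization of $N$. If the corresponding component has order less than $q$, multiply it by a primitive $q$-th root of unity. The resulting element belongs to some $\mathbb U_M$ with $\tau_M=\tau$. Then $N\mid M$, so $\tau\le\tau_N$, a contradiction.

Apply Lemma 5 with $Q=Z_+$, with $e$ an inverse of $Z_-$ modulo $Z_+$, and with $\nu=n-\deg Z_-\ge3\deg Z_++1$. The polynomials $c_k:=d_kZ_-$ are monic of degree $n$. They are congruent to $0$ modulo $Z_-$ and to $1$ modulo $Z_+$, so they belong to $\mathcal U$. Thus $c_k=a-F_kb$ for an $N$-periodic sequence of real rows $F_k$.

Under $u(k)=F_ky(k)$, the signal $\zeta:=Z_-(\sigma)\xi$ satisfies (9). Hence every closed-loop trajectory eventually satisfies $Z_-(\sigma)\xi=0$. All zeros of $Z_-$ have modulus at most $\tau_N$, and $Z_-=1$ if $\tau_N=0$. It follows that $\rho(\Phi)^{1/N}\le\tau_N$. ∎

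**Remark 1.** Without minimality, the attainable sequences are exactly the nonnegative, eventually constant ones with $\tau_{kN}\le\tau_N$. Necessity is Lemma 2. For sufficiency, note that the limit $\tau_\infty$ is the smallest term. Replace all terms equal to $\tau_\infty$ by zero, apply Theorem 1, and append a disconnected state with eigenvalue $\tau_\infty$.

### 3.3. Realization of stabilizing periods by SISO plants

The plants in Theorem 1 have many outputs and satisfy exact interpolation conditions. We now show that neither feature is needed to prescribe $\mathcal N(\Sigma)$. Since a perturbed plant might be stabilized by very large gains, we first prepare a compactness argument.

For a SISO plant, write $G=b/a$. Expanding the determinant in (4) by means of (5) and (6) gives
$$\chi_{\mathcal F}(z^N)=(-1)^{n(N-1)}\langle W(\mathcal F);a,b\rangle,\tag{10}$$
where
$$\langle W;a,b\rangle:=\sum_{S\subseteq\{0,\dots,N-1\}}W_S(z)\prod_{j\in S}b(\omega^jz)\prod_{j\notin S}a(\omega^jz).$$
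Here $W_S(\mathcal F)$ is the principal minor of $-V(z)^{-1}\mathcal FV(z)$ indexed by $S$, and $W_\emptyset(\mathcal F)=1$. Since $V(z)=\operatorname{diag}_i(z^i)V(1)$ and $\mathcal F$ is lower triangular, each minor is a polynomial in $1/z$ of degree at most $N^2$.

Let $\mathcal W$ be the complex vector space of all families $(W_S)$ of such polynomials. Let $X\subseteq\mathbb P(\mathcal W)$ be the Zariski closure of the points $[W(\mathcal F)]$. The gain has $N(N+1)/2$ entries, so $\dim X\le N(N+1)/2$. Call $(a,b)$ *$N$-nondegenerate* if $\langle W;a,b\rangle\not\equiv0$ for every $[W]\in X$.

**Lemma 6.** *Let $Z$ be a real monic polynomial of degree $\ell$, and let $n\ge\ell+N(N+3)/2$. Let $\mathcal P$ be the affine space of real pairs $(a,b)$ with $a$ monic of degree $n$, $\deg b<n$, and $Z\mid b$. Then all pairs outside a proper algebraic subset of $\mathcal P$ are $N$-nondegenerate.*

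**Proof.** Let $\hat{\mathcal P}$ be the complex vector space of pairs with $\deg a\le n$, $\deg b<n$ and $Z\mid b$. The equation $\langle W;a,b\rangle\equiv0$ defines a closed algebraic subset $\mathcal I$ of $X\times\mathbb P(\hat{\mathcal P})$.

Fix $[W]\in X$. Choose $S$ and $z_0\ne0$ such that $W_S(z_0)\ne0$ and $Z$ has no zero in $z_0\mathbb U_N$. By interpolation, there are polynomials $a_1,b_1$ with $\deg a_1<N$, $\deg b_1<\ell+N$ and $Z\mid b_1$, whose values at $\omega^jz_0$ are $(0,1)$ for $j\in S$ and $(1,0)$ for $j\notin S$. Then $\langle W;a_1,b_1\rangle(z_0)=W_S(z_0)\ne0$. For every nonzero $c$ of degree at most $n-\ell-N$, the pair $(ca_1,cb_1)$ lies in $\hat{\mathcal P}$ and
$$\langle W;ca_1,cb_1\rangle=\langle W;a_1,b_1\rangle\prod_jc(\omega^jz)\not\equiv0.$$

Thus the fiber of $\mathcal I$ over $[W]$ misses a projective subspace of dimension $n-\ell-N\ge\dim X$. By the projective dimension theorem, its codimension exceeds $\dim X$. This holds for every fiber, so $\dim\mathcal I<\dim\mathbb P(\hat{\mathcal P})$. The projection of $\mathcal I$ is therefore a proper algebraic subset of $\mathbb P(\hat{\mathcal P})$. The set $\mathcal P$ consists of the real points of an affine chart and is Zariski dense, which proves the claim. ∎

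**Theorem 2.** *Let $\mathcal N\subset\mathbb N_+$ be closed under taking multiples, and suppose that $\mathcal E:=\mathbb N_+\setminus\mathcal N$ is finite and nonempty. Put $D:=\max\mathcal E$. For every $n\ge6D^2+21$, there is a nonempty open set of SISO triples $\Sigma$ of order $n$, all minimal, with $\mathcal N(\Sigma)=\mathcal N$.*

The plant will consist of a slow unstable part, a delay line, and lightly damped resonators. For a period in $\mathcal N$ below $n$, modulation turns one resonator into a dynamic compensator for the unstable part. For a period in $\mathcal E$, double zeros at roots of unity prevent stabilization.

**Proof.** *Step 1 (Counting states).* Put
$$\Omega:=\bigcup_{N\in\mathcal E}\mathbb U_N,\qquad Z:=\prod_{\theta\in\Omega}(z-\theta)^2.$$
Then $\ell:=\deg Z\le D(D-1)+2$.

Let $\mathcal M$ consist of the $M\in\mathcal N$ with $M<n$ that have no proper divisor in $\mathcal N$. Since $1\notin\mathcal N$, each such $M$ is a prime or a product of two integers in $[2,D]$. Primes above $3$ have the form $6j\pm1$, so at most $2+n/3$ primes are less than $n$. Hence $|\mathcal M|\le D(D-1)/2+2+n/3$.

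Let $\Theta:=\{e^{\pm2\pi\mathrm i/M}:M\in\mathcal M\}$. No element of $\mathcal M$ divides an element of $\mathcal E$, so $\Theta\cap\Omega=\emptyset$. Moreover,
$$3+|\Theta|+\ell\le2D(D-1)+9+2n/3\le n.$$
Thus $q:=n-3-|\Theta|\ge\ell$.

*Step 2 (A preliminary plant).* Let $(A_1,B_1,C_1)$ be a real third-order realization of $s^2/(s^3-s+2)$. Let $J$ be the $q\times q$ lower shift matrix and $\mathbf e_1$ the first unit vector. For $\eta,\varepsilon>0$, consider
$$\begin{aligned}
x_1(k+1)&=x_1(k)+\varepsilon\big(A_1x_1(k)+B_1u(k)\big),\\
v_\theta(k+1)&=\theta\big((1-\varepsilon)v_\theta(k)+\varepsilon u(k)\big),\qquad\theta\in\Theta,\\
x_2(k+1)&=Jx_2(k)+\varepsilon\mathbf e_1u(k),\\
y(k)&=\eta^{-1}C_1x_1(k)-\eta\sum_{\theta\in\Theta}v_\theta(k)+\gamma^Tx_2(k).
\end{aligned}\tag{11}$$
With $v_{\bar\theta}=\overline{v_\theta}$, this is a real plant of order $n$. Its transfer function satisfies
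$$\frac{G(z)}{\varepsilon}=\frac{\eta^{-1}(z-1)^2}{(z-1)^3-\varepsilon^2(z-1)+2\varepsilon^3}-\sum_{\theta\in\Theta}\frac{\eta\theta}{z-(1-\varepsilon)\theta}+\sum_{j=1}^q\gamma_jz^{-j}.$$

For small $\varepsilon$, no eigenvalue of the plant lies in $\Omega$. Set $\gamma_j=0$ for $j>\ell$. Hermite interpolation determines unique $\gamma_1,\dots,\gamma_\ell$ for which $G=G'=0$ on $\Omega$, and they are real by conjugate symmetry.

For fixed $\eta$, the vector $\gamma$ stays bounded as $\varepsilon\to0$. Indeed, the first term and its derivative vanish at $z=1$, and all other interpolation data converge because $\Theta\cap\Omega=\emptyset$.

The zeros $s_i$ of $s^3-s+2$ satisfy $\sum_i1/s_i=1/2$. For $N\in\mathcal E$, the eigenvalues $(1-\varepsilon)^N\theta^N$ and $0$ of $A^N$ stay away from $1$. Therefore
$$\frac{\chi_0'(1)}{\chi_0(1)}=\sum_{i=1}^3\frac1{1-(1+\varepsilon s_i)^N}+O(1)=-\frac1{2N\varepsilon}+O(1).$$
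For all small $\varepsilon$, we obtain
$$\chi_0(1)\ne0,\qquad \chi_0'(1)/\chi_0(1)<0\qquad\text{for every }N\in\mathcal E.\tag{12}$$

*Step 3 (Stabilization with each $M\in\mathcal M$).* Apply
$$u(k)=f(k)y(k),\qquad f(k):=4\cos(2\pi k/M).\tag{13}$$
Let $L\ge q$ be a common multiple of the elements of $\mathcal M$. For $\theta\in\mathbb U_L$, put $\hat f(\theta):=L^{-1}\sum_{k=0}^{L-1}f(k)\theta^{-k}$. These numbers are real, with $\hat f(\bar\theta)=\hat f(\theta)$ and $\hat f(1)=0$. The sum $K:=\sum_{\theta\in\Theta}\hat f(\theta)^2$ equals $8$ if $M\ge3$, and $16$ if $M=2$.

Introduce the $L$-periodic coordinates $\xi_\theta(k):=\eta\theta^{-k}v_\theta(k)$. Then
$$\xi_\theta(k+1)=\xi_\theta(k)+\varepsilon\big(-\xi_\theta(k)+\eta\theta^{-k}f(k)y(k)\big),$$
$$y(k)=\eta^{-1}C_1x_1(k)-\sum_\theta\theta^k\xi_\theta(k)+\gamma^Tx_2(k).$$
Partition the state as $((x_1,\xi),x_2)$. The one-step matrices have the form $\operatorname{diag}(I,J)+\varepsilon E_k$. For fixed $\eta$, the $E_k$ are bounded as $\varepsilon\to0$, and their upper left blocks do not depend on $\varepsilon$. The average $\bar A$ of these blocks over $L$ steps maps $(x_1,\xi)$ to the vector with components
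$$A_1x_1-B_1\sum_\theta\hat f(\theta)\xi_\theta,\qquad -\xi_\theta+\hat f(\theta)C_1x_1-\eta\sum_{\theta'\in\Theta}\hat f(\theta/\theta')\xi_{\theta'}.$$
The term of order $\eta^{-1}$ is absent because $\hat f(1)=0$.

At $\eta=0$, the characteristic polynomial of $\bar A$ is $(s+1)^{|\Theta|-1}$ times
$$(s+1)(s^3-s+2)+Ks^2=s^4+s^3+(K-1)s^2+s+2.$$
By the Routh–Hurwitz test, this is Hurwitz for $K>4$. Fix $\eta>0$ so small that $\bar A$ is Hurwitz for every $M\in\mathcal M$.

Since $J^L=0$, the transition matrix over $L$ steps is
$$\Psi=\begin{bmatrix}I+\varepsilon L\bar A+O(\varepsilon^2)&O(\varepsilon)\\O(\varepsilon)&O(\varepsilon)\end{bmatrix}.$$
Let $P\succ0$ solve $\bar A^*P+P\bar A=-I$, and put $\tilde P:=\operatorname{diag}(P,I)$. Then
$$\tilde P-\Psi^*\tilde P\Psi=\begin{bmatrix}\varepsilon LI+O(\varepsilon^2)&O(\varepsilon)\\O(\varepsilon)&I+O(\varepsilon^2)\end{bmatrix},$$
which is positive definite for small $\varepsilon$ by a Schur complement. Fix $\varepsilon$ so that (12) holds and (13) is stabilizing for every $M\in\mathcal M$.

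*Step 4 (The periods in $\mathcal N$).* The pair $(a,b)$ of (11) belongs to the space $\mathcal P$ of Lemma 6. By (10), both (12) and stability under the controllers (13) are open conditions on $(a,b)$. Each of the following properties holds outside a proper algebraic subset of $\mathcal P$:

- $a$ and $b$ are coprime;
- the $n$ zeros of $a$ have distinct $N$-th powers for $n\le N\le2n-2$;
- $(a,b)$ is $N$-nondegenerate for all $N\in\mathcal E$.

The first two are nonvanishing conditions on a resultant and on discriminants, and $a$ is unconstrained. The third follows from Lemma 6, since $\ell+D(D+3)/2\le2D^2+2\le n$.

Perturb $(a,b)$ slightly within $\mathcal P$ to obtain all three properties, and let $\Sigma:=\Sigma[a,b]$. Every triple sufficiently close to $\Sigma$ is minimal, has the second property, and is stabilized by each controller (13).

For such a triple, every $N\in\mathcal N$ is a stabilizing period. If $N<n$, then $N$ is a multiple of some $M\in\mathcal M$. If $N\ge n$, then Lemma 2b) or c) applies.

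*Step 5 (The periods in $\mathcal E$).* Fix $N\in\mathcal E$. Suppose that there are triples $\Sigma_i\to\Sigma$ with stabilizing gains $\mathcal F_i$ of period $N$. Their pairs $(a_i,b_i)$ converge to $(a,b)$, but need not lie in $\mathcal P$. Their closed-loop polynomials $\chi^{(i)}$ are monic of degree $n$ with zeros in the unit disc, and so have bounded coefficients.

The vectors $W^{(i)}:=W(\mathcal F_i)$ are bounded. Otherwise, dividing (10) by $\|W^{(i)}\|$ and passing to a subsequence would give $[W]\in X$ with $\langle W;a,b\rangle\equiv0$, contrary to nondegeneracy.

Along a subsequence, therefore, $W^{(i)}\to W$ with $W_\emptyset=1$, and $\chi^{(i)}\to\chi$, where
$$\chi(z^N)=(-1)^{n(N-1)}\langle W;a,b\rangle.$$
Since $Z\mid b$, every term with $S\ne\emptyset$ has a double zero at $z=1$. Thus $\chi(1)=\chi_0(1)\ne0$ and $\chi'(1)=\chi_0'(1)$. The zeros $w_j$ of $\chi$ lie in the closed unit disc and differ from $1$. Consequently,
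$$\frac{\chi_0'(1)}{\chi_0(1)}=\sum_j\operatorname{Re}\frac1{1-w_j}>0,$$
which contradicts (12).

Since $\mathcal E$ is finite, no triple in some neighborhood of $\Sigma$ has a stabilizing period in $\mathcal E$. ∎

**Corollary 1.** *A subset of $\mathbb N_+$ equals $\mathcal N(\Sigma)$ for some stabilizable and detectable plant if and only if it has finite complement and is closed under taking multiples. Each such set occurs on a nonempty open set of minimal SISO plants of some order.*

**Proof.** Necessity is Lemma 2a) and b). The set $\mathbb N_+$ is realized by stable minimal plants, and all other sets by Theorem 2. ∎

**Remark 2.** Lee et al. (2015) denote by $\mathcal S^{(N)}_{\rm SOF}$ the set of $P\succ0$ with $P-\Phi(\mathcal F)^TP\Phi(\mathcal F)\succ0$ for some gain of period $N$. This set is nonempty, and the BMI in their Theorem 1 is feasible, exactly when $N\in\mathcal N(\Sigma)$. Their pre-design condition requires the state-feedback loop to have a Lyapunov matrix in $\mathcal S^{(N)}_{\rm SOF}$.

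For a minimal plant and $N\ge2n-1$, Lemma 2b) shows that this set contains every $P\succ0$. Their expectation for large periods is therefore correct. For shorter periods, Theorem 2 shows that the set can disappear and reappear in any pattern that divisibility allows. In particular, bisection on $N$ need not find the shortest stabilizing period.

### 3.4. Reduction of the plant order

If more outputs are allowed and openness is not required, the order can be made linear in $D$. The lower bound now comes from a trace.

**Lemma 7.** *If $CA^jB=0$ for $0\le j<N$, then $\rho(\Phi(\mathcal F))\ge|\operatorname{tr}A^N|/n$ for every gain of period $N$.*

**Proof.** In (3), $T=0$ and
$$\operatorname{tr}(R\mathcal FO)=\sum_{i\ge j}\operatorname{tr}\big(F_{ij}CA^{N-1-i+j}B\big)=0.$$
Hence $\operatorname{tr}\Phi(\mathcal F)=\operatorname{tr}A^N$. ∎

**Theorem 3.** *Let $\mathcal N$, $\mathcal E$ and $D$ be as in Theorem 2. There is a minimal plant with one input, $D+1$ outputs and order $2D+1$ such that $\mathcal N(\Sigma)=\mathcal N$. For each $N\in\mathcal N$, it admits a memoryless deadbeat controller of period $N$. Conversely, every plant with $\mathcal N(\Sigma)=\mathcal N$ has order at least $D/2+1$.*

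**Proof.** Put $n:=2D+1$. By Newton's identities, there is a real monic polynomial $c$ of degree $D+1$ whose zeros $\lambda_i$ have power sums $\pi_j:=\sum_i\lambda_i^j$ satisfying
$$\pi_j=n\ \ (j\in\mathcal E),\qquad \pi_j=0\ \ (j\in\mathcal N,\ j\le D).$$
Its constant term is free. Since $1\in\mathcal E$, the coefficient of $z^D$ is nonzero, so $c(\theta z)\not\equiv c(z)$ for $\theta\ne1$. By Lemma 4a), choose the constant term so that the $\lambda_i^N$ are distinct and nonzero for every $N$.

Let $a:=z^Dc$ and $\Sigma:=\Sigma[a,(1,z,\dots,z^D)^T]$. This plant is minimal and has $CA^jB=0$ for $j<D$. For $N\in\mathcal E$, Lemma 7 gives $r_N\ge1$.

Now let $N\in\mathcal N$. The left side of (7) equals $\exp(\sum_{j\ge1}\pi_{jN}x^j/j)$, and $\pi_{jN}=0$ whenever $jN\le D$. Therefore $\sum_i\alpha_i\lambda_i^{jN}=0$ for $1\le j\le D/N$. It follows that
$$H(z):=z^{-D}\sum_i\frac{\alpha_i\lambda_i^{D+1}}{z-\lambda_i}=\sum_{j>D}\Big(\sum_i\alpha_i\lambda_i^j\Big)z^{-j}$$
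satisfies (8). The real polynomial $aH$ has degree at most $D$, so it corresponds to a linear combination of the outputs. Lemma 4b) gives the deadbeat controller.

For the converse, a plant of order $n$ with a stabilizing period has $r_\infty<1$. Lemma 2b) then gives $D\le2n-2$. ∎

**Example 1.** For $n\ge2$, consider the SISO Butterworth plant $\Sigma[a,1]$ with
$$a(z)=\prod_{j=1}^n(z-\lambda_j),\qquad\lambda_j=2e^{\mathrm i\pi(2j+n-1)/(2n)}.$$
It satisfies $a(z)a(-z)=(-1)^nz^{2n}+4^n$. For the controller $u(k)=(-1)^k2^ny(k)$, Lemma 1 gives
$$\chi_{\mathcal F}(z^2)=(-1)^n\big(a(z)a(-z)-4^n\big)=z^{2n}.$$
Hence $r_N=0$ for every even $N$.

For odd $N<n$, summing a geometric series gives $|\operatorname{tr}A^N|=2^N/\sin(N\pi/(2n))$. The relative degree is $n$, so Lemma 7 yields
$$\rho(\Phi(\mathcal F))\ge\frac{2^{N+1}}{\pi N}>1\qquad\text{for every gain }\mathcal F.$$

For $N\ge n$, first apply a constant feedback, which replaces $a$ by $a-t$ and can be absorbed into the diagonal of $\mathcal F$. The coefficient of $z^{n-1}$ in $a$ is nonzero, so Lemmas 4a) and 2c) give $r_N=0$. Altogether,
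$$\mathcal N(\Sigma)=\{N:N\text{ is even}\}\cup\{N:N\ge n\}.$$
For $n=4$, the gain $16(-1)^k$ brings the state to zero in finite time, whereas no PTVMSOFC of period $3$ stabilizes the plant.

**Remark 3.** The order in Theorem 3 is optimal within a factor of four. We do not claim that the quadratic orders in Theorems 1 and 2 are optimal, or that Theorem 1 holds with a single output.
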